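# Which Orbits Determine the Gain of Invariances? Exact Uniform Risk and Sharp $L^p$ and Wasserstein Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample complexity gain of a group invariance is usually described by the dimension and the volume of the quotient space, both of which depend only on generic orbits. We ask when the remaining orbits, a set of measure zero, decide the gain instead. We answer this for density estimation under an arbitrary compact Lie group action on a closed manifold. In the $L^\infty$ distance, we find the exact asymptotic minimax risk on Hölder balls, or its order when there are only finitely many orbits of smallest dimension. For a finite group this gives a closed formula for the gain: permutation invariance of $m$ points multiplies the effective sample size by exactly $m$, rather than $m!$. In the $L^p$ and $p$-Wasserstein distances, we find the minimax rate for every finite $p$, including logarithmic factors. The quotient dimension gives the correct exponent precisely up to an explicit critical $p$. Finally, we determine the $L^\infty$ minimax rate on Sobolev balls, a problem left open by Tahmasebi and Jegelka.

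## 1 Introduction

Distributions of sets, graphs, and point clouds are often invariant under a known group, and this knowledge should reduce the number of samples needed to estimate them. Tahmasebi and Jegelka (2024) quantify the reduction for a group $G$ acting on a manifold $\mathcal M$. In their bounds, $\dim(\mathcal M)$ is replaced by $d=\dim(\mathcal M/G)$, and a finite group multiplies the sample size by $|G|$ or more.

The explanation is that an observation is informative along its whole orbit. However, orbits have different sizes. A point cloud with repeated points has fewer than $m!$ rearrangements, and a rotation does not move the poles of a sphere. Averaging over the group does little near such points. We therefore ask: *for a given loss, which orbits determine the gain of invariances?*

The answer involves three quantities attached to a point $x$: the codimension $b(x)$ of its orbit, the volume $v(x)$ of its orbit, and the dimension $a(x)$ of the family of nearby orbits of the same type. Write $c=b-a$ and $b_*=\max b$, and let $\Lambda$ be the supremum of $a/v$ over the orbits of smallest dimension.

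**Table 1.** Minimax risks proved in this paper. The integer $\nu$ is the multiplicity of the minimum defining $\kappa$ (Definition 2).

| Class and loss | Minimax risk |
|---|---|
| Hölder, $L^\infty$, $\Lambda>0$ (Theorem 1) | $\sim C(\Lambda\log n/n)^{s/(2s+b_*)}$, with explicit $C$ |
| Hölder, $L^\infty$, $\Lambda=0$ (Theorem 1) | $\asymp n^{-s/(2s+b_*)}$ |
| Hölder, $L^p$ (Theorem 2) | $\asymp n^{-\kappa}(\log n)^{(\nu-1)/p}$, $\ \kappa=\min_x\frac{s+c(x)/p}{2s+b(x)}$ |
| Hölder, $W_p$, $d\ge3$ (Theorem 2) | $\asymp n^{-\kappa}(\log n)^{(\nu-1)/p}$, $\ \kappa=\min_x\frac{s+1+c(x)/p}{2s+b(x)}$ |
| Sobolev, $L^\infty$, $s>b_*/2$ (Theorem 3) | $\asymp(\log n/n)^{1/2-b_*/(4s)}$, without the logarithm if $\Lambda=0$ |

Generic orbits govern the risk for small $p$, and smaller orbits take over as $p$ grows. At $p=\infty$, even the small orbits of a finite group matter, because they change the leading constant.

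Our contributions are the following.

- We compute the exact $L^\infty$ minimax constant under invariances, and hence the exact gain of every finite group (Theorem 1 and Corollary 1).
- We prove matching upper and lower bounds in $L^p$ and $W_p$, locating all phase transitions in $p$ (Theorem 2).
- We settle the $L^\infty$ problem for invariant Sobolev densities, and show that the existing bound needs correction when orbits of different dimensions occur (Theorem 3).

## 2 Related Work

The closest work is Tahmasebi and Jegelka (2024), which extends the divergence bounds of Chen et al. (2023) to Lie groups. For regression in $L^2$, the gain of invariances is studied by Bietti et al. (2021) and Tahmasebi and Jegelka (2023). Tahmasebi et al. (2026) obtain the rates of full data augmentation from partial augmentation. Christie and Aston (2024) prove pointwise upper bounds with point-dependent constants, and integrate them under an assumption on the design near the singular orbits. To our knowledge, the effect of the orbit types on the minimax risks in Table 1 has not been determined before.

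Small orbits are known to matter in analysis. Hebey and Vaugon (1997) show that the smallest orbit dimension controls invariant Sobolev embeddings, and the threshold $b_*/2$ in Theorem 3 is an instance of that phenomenon. Ramacher (2015) describes the concentration of the invariant spectral function near singular orbits, using chains of orbit types.

Exact $L^\infty$ constants originate with Korostelev (1993). Donoho (1994) connected them to optimal recovery, and Korostelev and Nussbaum (1999) treated densities. Bertin (2004) and Gaïffas (2007) treat regression with a positive, nonuniform design. We use the optimal recovery kernels and hypercube priors of this literature. The new issue is that the variance changes within a few bandwidths of the small orbits, so it must be weighed against the entropy of each orbit type separately.

Cleanthous et al. (2020) give density estimation bounds on doubling spaces in terms of a single homogeneous dimension. Choosing bandwidths from the masses of small balls is standard; see Kpotufe and Garg (2013). Smooth densities in $W_p$ are studied by Niles-Weed and Berthet (2022) and Divol (2022). Like them, we compare $W_p$ with a negative-order norm, as in Peyre (2018).

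## 3 Preliminaries

Throughout, $\mathcal M$ is a connected closed Riemannian manifold of dimension $D$ and volume one. A compact Lie group $G$, possibly finite, acts on it smoothly, isometrically, and non-transitively.

**Definition 1 (Orbit data).** Let $G_x$ be the stabilizer of $x$, and let $N_x$ be the normal space to the orbit $Gx$ at $x$. Set
$$b(x)=\dim N_x,\qquad a(x)=\dim\{u\in N_x: gu=u\text{ for all }g\in G_x\},\qquad c(x)=b(x)-a(x).$$
Let $v(x)$ be the $(D-b(x))$-dimensional volume of $Gx$, which is $|Gx|$ for a finite orbit. Define
$$d=\min_x b(x),\qquad b_*=\max_x b(x),\qquad \Lambda=\sup_{x:\,b(x)=b_*}\frac{a(x)}{v(x)}.$$

The orbit-type stratum through $x$ has codimension $c(x)$ in $\mathcal M$, and its image in $\mathcal M/G$ has dimension $a(x)$. On the open dense set of principal orbits, $a=b=d\ge1$; elsewhere, $a<d$. Orbits with $b>d$ are called *singular*. The number $\Lambda$ is finite, and it vanishes exactly when there are only finitely many orbits of smallest dimension (Appendix A.1).

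**Definition 2 (Multiplicity).** Consider a function on $\mathcal M$ that depends only on $(a(x),b(x))$, and let $\Sigma_1$ be its set of minimizers. Let $\Sigma_{j+1}$ consist of the $z\in\Sigma_1$ that are limits of points $x\in\Sigma_j$ with $c(x)<c(z)$. The *multiplicity* of the minimum is the largest $j$ with $\Sigma_j\ne\emptyset$.

Thus the multiplicity is the length of the longest chain of minimizing strata, each lying in the boundary of the next.

Write $s=k+\gamma$, with an integer $k\ge0$ and $0<\gamma\le1$. The Hölder seminorm is
$$[f]_s=\sup_{x\neq y}\frac{|\nabla^kf(x)-\mathsf P\nabla^kf(y)|}{\operatorname{dist}(x,y)^\gamma},$$
where $\mathsf P$ ranges over parallel transports along minimizing geodesics, and tensors carry the Hilbert–Schmidt norm. We use the same definition on Euclidean balls. For $L>0$ and $B>1$, let
$$\mathcal F_G=\{f:\ f\text{ is a }G\text{-invariant density},\ \tfrac12\le f\le B,\ [f]_s\le L\}.$$
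The condition $f\ge\frac12$ is needed only for the Wasserstein upper bound. For a class $\mathcal F$ and a distance $\ell$, the minimax risk from $n$ i.i.d. samples is
$$R_n(\mathcal F,\ell)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_f\,\ell(\hat f,f).$$
Estimators are arbitrary functions for $L^p$ and arbitrary probability measures for $W_p$. All asymptotics are for $n\to\infty$. Constants in $\lesssim$ and $\asymp$ may depend on the action, the class, and $p$.

## 4 Main Results

We begin with the exact $L^\infty$ risk, continue with $L^p$ and $W_p$, and end with Sobolev densities.

### 4.1 Density Estimation in $L^\infty(\mathcal M)$

Define the Euclidean optimal recovery constant
$$A_{s,b}=\sup\{g(0):\ g:\mathbb R^b\to\mathbb R,\ \|g\|_2\le1,\ [g]_s\le1\}.$$
For $s\le1$, the extremal function is $(A_{s,b}-|u|^s)_+$. With $\omega_b$ the volume of the unit ball, this gives
$$A_{s,b}=\Big(\frac{(b+s)(b+2s)}{2s^2\omega_b}\Big)^{s/(2s+b)}.$$

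**Theorem 1 (Exact uniform risk under invariances).** *Let $s>0$ be equal to one or not an integer, and let $B>1$. There is $L_0=L_0(\mathcal M,G,s,B)$ such that the following holds for $L>L_0$.*

- *If $\Lambda>0$, then*
$$R_n(\mathcal F_G,L^\infty)=(1+o(1))\,A_{s,b_*}\,L^{\frac{b_*}{2s+b_*}}\Big(\frac{2B\Lambda}{2s+b_*}\cdot\frac{\log n}{n}\Big)^{\frac{s}{2s+b_*}}.$$
- *If $\Lambda=0$, then $R_n(\mathcal F_G,L^\infty)\asymp n^{-s/(2s+b_*)}$.*

The condition $L>L_0$ ensures that densities in the class can reach the envelope $B$. For integers $s\ge2$, the proof gives the same lower bound and an upper bound of the same order, but we do not claim the constant.

Neither $d$ nor $\operatorname{vol}(\mathcal M/G)$ appears in the formula. In particular, a single fixed point removes the entire gain in the exponent.

For finite groups, $b\equiv D$, and the trivial group has $\Lambda=D$. Comparing the two constants gives the following.

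**Corollary 1 (Exact gain of a finite group).** *Let $G$ be finite, let $s$ and $B$ be as in Theorem 1, and let $L$ be large. Then $R_n(\mathcal F_G,L^\infty)\sim R_{\lfloor \mathfrak g n\rfloor}(\mathcal F_{\{\mathrm{id}\}},L^\infty)$, where*
$$\mathfrak g=\min_{x:\,a(x)>0}\ |Gx|\cdot\frac{D}{a(x)}\ \le\ |G|.$$

The factor $|Gx|$ is the variance reduction at $x$. The factor $D/a(x)$ appears because the maximum of the noise over a lower-dimensional stratum is smaller.

**Example 1 (Sets and graphs).** Let $\mathcal M=\mathcal X^m$ for a connected closed manifold $\mathcal X$. Let $G\subseteq S_m$ permute the factors, with $o$ orbits on $\{1,\dots,m\}$. Then $a(x)$ equals $\dim\mathcal X$ times the number of $G_x$-orbits on $\{1,\dots,m\}$. Each $G$-orbit of indices splits into at most $[G:G_x]=|Gx|$ such orbits. Hence $a(x)/|Gx|\le o\dim\mathcal X$, with equality on the diagonal, and
$$\mathfrak g=m/o.$$
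Full permutation invariance therefore gains exactly $m$, the same as invariance under cyclic shifts. For graphs on $m$ vertices with edge features in $\mathcal X$, relabeling invariance gains $\binom m2$.

**Example 2 (Two groups of order two).** On a round sphere of dimension $D\ge2$, the antipodal map has $\mathfrak g=2$. A reflection has $\mathfrak g=D/(D-1)$, which tends to one in high dimension.

**Proof sketch for Theorem 1.** We estimate in slices transverse to the orbits, where the action is linear. At bandwidth $h$, the variance near a stratum is proportional to $1/(nvh^b)$, and the stratum contains about $h^{-a}$ separate locations. The squared maximal noise is then proportional to $(a/v)\log(1/h)/(nh^b)$. We show that the transition regions between strata contribute no more. For the lower bound, we place independent bumps along the worst stratum. Appendix B gives the full proof.

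### 4.2 The $L^p$ and $p$-Wasserstein Distances

**Theorem 2 (Sharp rates in $L^p$ and $W_p$ under invariances).** *Let $s,L>0$, $B>1$, and $1\le p<\infty$. Take either $\ell=L^p$ and $\alpha=0$, or $\ell=W_p$ and $\alpha=1$. In the second case, assume $d\ge3$. Let $\kappa$ and $\nu$ be the value and the multiplicity of*
$$\min_{x\in\mathcal M}\ \frac{s+\alpha+c(x)/p}{2s+b(x)}.$$
*Then*
$$R_n(\mathcal F_G,\ell)\asymp n^{-\kappa}(\log n)^{(\nu-1)/p}.$$

Principal orbits contribute the exponent $(s+\alpha)/(2s+d)$ of Tahmasebi and Jegelka (2024). Comparing it with the other terms shows that the minimax rate is $n^{-(s+\alpha)/(2s+d)}$ if and only if
$$p<p_c:=\frac{2s+d}{s+\alpha}\ \min_{x:\,b(x)>d}\frac{c(x)}{b(x)-d},$$
where $p_c=\infty$ if there are no singular orbits. Since $a<d$ on singular orbits, we have $p_c>2$. On Hölder balls, the effect is therefore invisible in $L^2$, $W_1$, and $W_2$. At $p_c$ there is a logarithmic loss, and above $p_c$ the loss is polynomial.

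**Example 3.** Let the $m$-torus act on $(\mathbb S^2)^m$ by rotating each factor about its axis, with $m\ge3$. A point with $j$ coordinates at poles has $b=m+j$ and $c=2j$. Thus $p_c=2(2s+m)/(s+\alpha)$, and
$$R_n\asymp\begin{cases}n^{-\frac{s+\alpha}{2s+m}},&p<p_c,\\[2pt] n^{-\frac{s+\alpha}{2s+m}}(\log n)^{m/p},&p=p_c,\\[2pt] n^{-\frac{s+\alpha+2m/p}{2s+2m}},&p>p_c.\end{cases}$$

**Proof sketch for Theorem 2.** Let $V(x,h)$ be the volume of the $h$-neighborhood of $Gx$, and choose $h_n(x)$ so that $nh^{2s}V(x,h)\asymp1$. A variable-bandwidth estimator and a packing by tubes of varying radii show that the minimax risk has order $\|h_n^{s+\alpha}\|_p$. We evaluate this norm by induction, passing from $\mathcal M$ to the unit sphere of a slice. Appendix C gives the full proof.

### 4.3 Sobolev Densities in $L^\infty(\mathcal M)$

Let $\mathcal S_G$ be the class of invariant densities with $\|f\|_{\mathcal H^s(\mathcal M)}\le L$. Here $L>1$, and the Sobolev norm is normalized so that $\|1\|_{\mathcal H^s}=1$.

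**Theorem 3 (Uniform estimation of invariant Sobolev densities).** *If $0\le s\le b_*/2$, then $R_n(\mathcal S_G,L^\infty)=\infty$ for every $n$. If $s>b_*/2$, then*
$$R_n(\mathcal S_G,L^\infty)\asymp\Big(\frac{l_n}{n}\Big)^{\frac{s-b_*/2}{2s}},\qquad l_n=\begin{cases}\log n,&\Lambda>0,\\1,&\Lambda=0.\end{cases}$$

Theorem 6 of Tahmasebi and Jegelka (2024) states the exponent $(s-d/2)/(2s+d)$ for $s>d/2$, and the authors ask for tighter bounds. Without singular orbits, Theorem 3 improves the denominator to the optimal $2s$. With singular orbits, it shows that no finite bound holds uniformly on $\mathcal S_G$ when $d/2<s\le b_*/2$. For example, $SO(D)$ acting on $\mathbb S^D$ has $d=1$ and $b_*=D$.

**Remark 1.** The discrepancy comes from using a local Weyl law of order $\lambda^{d/2}$ at every point. At a fixed point, every eigenfunction orthogonal to the invariant functions vanishes. The invariant spectral function there equals the full one, which grows like $\lambda^{D/2}$; see also Ramacher (2015).

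**Proof sketch for Theorem 3.** In a slice, an invariant $\mathcal H^s$ function is an $\mathcal H^s$ function of $b$ variables. The estimator of Theorem 1 then has bias $h^{s-b/2}$. The lower bound uses one bump at an unknown orbit of smallest dimension. Appendix D gives the full proof.

## 5 Conclusion

The gain of invariances depends on the loss through the orbit types of the action. Principal orbits determine the rate below a critical $p$, and singular orbits determine it above. In the uniform norm, only orbits of smallest dimension matter, and the gain of a finite group can be far below its order. Our results concern a fixed action and known smoothness. We do not address adaptation, or the sample size at which the asymptotic gain sets in.

## Appendix A. Preliminaries for Proofs

Write $T(x,h)=\{y:\operatorname{dist}(y,Gx)<h\}$ and $V(x,h)=\operatorname{vol}T(x,h)$. These tubes are the preimages of balls in the metric space $\mathcal M/G$. The Euclidean ball of radius $r$ about zero is $\mathsf B(r)$. Haar measures have mass one. For the lemmas of Le Cam and Fano, see Tsybakov (2009, Chapter 2).

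### A.1 Slices

Fix $z\in\mathcal M$, and put $H=G_z$ and $N=N_z$. Write $N^H$ for the fixed subspace of $H$. The slice theorem (Bredon, 1972, Chapter VI) states that, for small $r$, the map $(g,u)\mapsto g\exp_zu$ induces an equivariant diffeomorphism $G\times_H\mathsf B(10r)\to T(z,10r)$. We use three consequences.

**(S1)** Invariant functions $f$ on the tube correspond to $H$-invariant functions $F(u)=f(\exp_zu)$. Integration in normal coordinates along $Gz$ gives $\int f\,dx=\int FJ\,du$, where $J$ is smooth, positive, and $H$-invariant, with $J(0)=v(z)$.

**(S2)** For $x=\exp_zu$, we have $G_x=H_u$ and $N_x\cong N/T_u(Hu)$ as representations. Hence $a(x)$ and $b(x)$ can be computed from the linear action of $H$ on $N$. If $Hu$ is finite, then $Gx\to Gz$ is a covering of degree $|Hu|$, and $v(x)=(1+o(1))|Hu|\,v(z)$ as $u\to0$.

**(S3)** For $u,u'\in\mathsf B(3r)$, we have $\operatorname{dist}(\exp_zu,G\exp_zu')\asymp\operatorname{dist}(u,Hu')$. One direction holds because $\exp_z$ is Lipschitz and equivariant. For the other, lift a shortest path horizontally to $G\times\mathsf B(10r)$ and project it to the second factor.

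By (S2), the set $\{b=b_*\}$ is closed, and $v$ is locally bounded away from zero on it. Hence $\Lambda<\infty$. If $a(z)>0$ at a point of this set, then $\exp_z(N^H)$ supplies infinitely many orbits in the set. Conversely, infinitely many such orbits accumulate at some $Gz$, which gives a small $u\ne0$ with $Hu$ finite. Then $a(\exp_zu)\ge1$, since $H_u$ fixes $u$. This proves the criterion for $\Lambda=0$ in Section 3.

**Lemma 1 (Norms in a slice).** *Given $z$ and $\varepsilon>0$, the following hold for small $r$.*

1. *For $f\in\mathcal F_G$, we have $[F]_{s,\mathsf B(2r)}\lesssim1$. If $k=0$ or $\gamma<1$, then $[F]_{s,\mathsf B(2r)}\le(1+\varepsilon)L$.*
2. *If $F$ is $H$-invariant and supported in $\mathsf B(r)$, then $[f]_s\le(1+\varepsilon)[F]_s+C_r\|F\|_{C^k}$ and $\|f\|_{\mathcal H^s}\lesssim\|F\|_{\mathcal H^s}$.*
3. *For invariant $f\in\mathcal H^s(\mathcal M)$, the restriction of $F$ to $\mathsf B(2r)$ has an extension to $N$ with $\mathcal H^s$ norm $\lesssim\|f\|_{\mathcal H^s}$.*

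*Proof.* Choose a complement to the Lie algebra of $H$ in that of $G$, and identify it with $T_z(Gz)$. In the chart $(w,u)\mapsto\exp(w)\exp_zu$, the metric is Euclidean at the origin, and $f(w,u)=F(u)$.

In this chart, $\nabla^kf$ equals $\partial^kf$ plus lower derivatives with smooth coefficients. Parallel transport from $y$ to $x$ is $I+O(|x-y|)$. Consider the Riemannian and the coordinate Hölder quotients of a pair within $O(r)$ of $z$. Each is at most $1+O(r)$ times the other, plus $O(r^{1-\gamma})\|f\|_{C^k}$. The last term is absent when $k=0$. Interpolation along geodesics shows that $\mathcal F_G$ is bounded in $C^k$, which proves part 1.

For the Hölder bound in part 2, move one point of the pair into the slice using $G$. Pairs at distance at most $r$ are covered by the comparison above. All other pairs contribute at most $2r^{-\gamma}\|\nabla^kf\|_\infty$.

Finally, the Fourier transform gives $\|\zeta\otimes F\|_{\mathcal H^s}\asymp\|F\|_{\mathcal H^s}$ for a fixed nonzero cutoff $\zeta(w)$. Finitely many translates of the chart cover the tube, so both Sobolev statements follow by localization. ∎

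### A.2 Volumes of Tubes

For the induction in the next lemma, we allow $\mathcal M$ to have any volume and to be disconnected, and we allow transitive actions. We keep the definition $d=\min b$.

**Lemma 2.** *Uniformly in $x$ and $0<h\le h'\le1$,*
$$(h'/h)^d\lesssim V(x,h')/V(x,h)\lesssim(h'/h)^D.\tag{1}$$
*For $\beta,\sigma>0$ and $t\ge1$, define $h_t(x)=\inf(\{1\}\cup\{h>0:th^\beta V(x,h)\ge1\})$. Then*
$$\int h_t(x)^\sigma dx\asymp t^{-\kappa}(\log2t)^{\nu-1},\tag{2}$$
*where $\kappa$ and $\nu$ are the value and the multiplicity of $\min_x(\sigma+c(x))/(\beta+b(x))$.*

*Proof.* The volume $V(x,h)$ is comparable to $h^D$ times the largest size of an $h$-separated subset of $Gx$. This size is non-increasing in $h$, which proves the upper bound in (1). It follows that $th^\beta V(x,h)\asymp1$ at $h=h_t(x)$. By monotonicity, this relation determines $h\in(0,1]$ up to constants.

We prove the rest by induction on $D$. Fix $z$, with data $(a,b,c)$, and write $N=N^H\oplus N'$, so that $\dim N'=c$. By (S1), (S3), and doubling, $V(\exp_zu,h)$ is comparable to the Lebesgue measure of the $h$-neighborhood of $Hu$.

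If $c=0$, this measure is $\asymp h^b$, and both claims hold near $Gz$. This case includes $D=0$.

Otherwise, let $S$ be the unit sphere of $N'$, with its $H$-action. Write $u=e+\rho\theta$, where $e\in N^H$, $\theta\in S$, and $|e|,\rho<r$. For $x=\exp_zu$, polar coordinates give
$$V(x,h)\asymp\begin{cases}h^b,&\rho\le h,\\ h^{a+1}\rho^{c-1}V_S(\theta,h/\rho),&h\le\rho.\end{cases}\tag{3}$$
By (S2), points with $\rho=0$ have data $(a,b,c)$, while points with $\rho>0$ have
$$b(x)=a+1+b_S(\theta),\qquad c(x)=c_S(\theta)<c.\tag{4}$$
In particular, $b\ge d$ and $a+1+\min b_S\ge d$. The lower bound in (1) now follows from (3) and the induction hypothesis, by splitting $[h,h']$ at $\rho$.

For (2), put $\rho_0=t^{-1/(\beta+b)}$ and $\kappa_0=(\sigma+c)/(\beta+b)$. Let $h^S$, $\kappa'$, and $\nu'$ be the objects associated with $S$ when $\beta$ is replaced by $\beta+a+1$. By (3),
$$h_t(x)\asymp\rho_0\quad(\rho\le\rho_0),\qquad h_t(x)\asymp\rho\,h^S_{t\rho^{\beta+b}}(\theta)\quad(\rho\ge\rho_0).$$
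Integrate against $\rho^{c-1}d\rho\,d\theta\,de$, apply the induction hypothesis, and substitute $y=t\rho^{\beta+b}$. For large $t$, the integral over this neighborhood of $Gz$ is comparable to
$$t^{-\kappa_0}\Big(1+\int_1^{tr^{\beta+b}}y^{\kappa_0-\kappa'-1}(\log2y)^{\nu'-1}dy\Big).$$
This has the form (2), with the pair $(\kappa_0,1)$ if $\kappa_0<\kappa'$, the pair $(\kappa',\nu')$ if $\kappa_0>\kappa'$, and the pair $(\kappa_0,\nu'+1)$ if $\kappa_0=\kappa'$.

Every point with $\rho=0$ is a limit of points with any prescribed $\theta$. Together with (4), this shows that in each case the pair is the value and the multiplicity of the minimum on this neighborhood. Summing over a finite cover proves (2). ∎

We return to the setting of Section 3. For every $x$ and small $h$, there is an invariant smooth function $\chi_{x,h}:\mathcal M\to[0,1]$ with
$$\chi_{x,h}=1\text{ on }T(x,h/3),\qquad\operatorname{supp}\chi_{x,h}\subset T(x,h),\qquad\|\nabla^j\chi_{x,h}\|_\infty\lesssim_jh^{-j},\tag{5}$$
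uniformly in $x$. To define $\chi_{x,h}(y)$, average $\mathbf 1_{T(x,2h/3)}(\exp_y(hw))$ over $w\in T_y\mathcal M$ against a smooth radial probability density supported in $|w|\le1/4$.

## Appendix B. Proof of Theorem 1

We first record a form of the optimal recovery duality of Donoho (1994).

**Lemma 3.** *Let $A=A_{s,b}$ and $\varepsilon>0$. There are $R<\infty$, $\beta_K\ge0$, and smooth radial functions $\Phi,K$ supported in $\mathsf B(R)\subset\mathbb R^b$ such that*

1. *$\|\Phi\|_2\le1$, $[\Phi]_s\le1$, $\int\Phi=0$, and $\Phi(0)\ge A-\varepsilon$;*
2. *$|g(0)-\int Kg|\le\beta_K[g]_{s,\mathsf B(R)}$ for all $g$, and $\beta_K+\|K\|_2\le A+\varepsilon$.*

*Proof.* For $R\ge1$, define $A_R$ like $A$, using functions and norms on $\mathsf B(R)$. Interpolation on unit balls bounds the $C^k$ norm of every admissible $g$, independently of $R$. Hence $A\le A_R\le C$.

Multiply an admissible $g$ by $\zeta(\cdot/R)$, where $0\le\zeta\le1$ is a smooth cutoff in the unit ball with $\zeta(0)=1$. By the product rule, the result has seminorm at most $1+CR^{-\gamma}$ on $\mathbb R^b$. Mollifying and averaging over rotations increase neither norm, and change the value at zero arbitrarily little. Call the resulting function $g_1$. Subtracting $\lambda^{-b}g_1(\cdot/\lambda)$ removes its integral, and changes both norms and the value at zero by $o(1)$ as $\lambda\to\infty$. Normalizing proves part 1, and also shows that $A_R\to A$.

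Evaluation at zero has norm $A_R$ with respect to $\max(\|g\|_2,[g]_s)$ on $\mathsf B(R)$. By the Hahn–Banach theorem,
$$g(0)=\int K_0g+\mathcal L(g),\qquad|\mathcal L(g)|\le\beta_0[g]_s,\qquad\|K_0\|_2+\beta_0\le A_R.$$
Approximate $K_0$ in $L^2$ by $K_1\in C_c^\infty(\mathsf B(R))$ with the same moments up to order $k$. Subtracting a Taylor polynomial gives $|\int(K_0-K_1)g|\le C_R\|K_0-K_1\|_2[g]_s$. Averaging $K_1$ over rotations proves part 2. ∎

### B.1 Estimation in a Slice

Fix $z$, put $b=b(z)$, and let $K\ne0$ be smooth, radial, and supported in $\mathsf B(R)\subset N$. For $y\in T(z,2r)$, choose $U\in\mathsf B(2r)$ with $y\in G\exp_zU$; it is unique up to $H$. For $|u|\le r$ and $Rh<r$, define
$$\xi_u(y)=\frac{1}{J(U)h^b}\int_HK\Big(\frac{\tau U-u}{h}\Big)d\tau,\qquad\hat F(u)=\frac1n\sum_{i=1}^n\xi_u(X_i),$$
with $\xi_u=0$ outside the tube. The function $\hat F$ is $H$-invariant. By (S1),
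$$\mathbb E\hat F(u)=\int K(w)F(u+hw)\,dw.\tag{6}$$
Write $Z=\hat F-\mathbb E\hat F$ and $\|Z\|=\sup_{|u|\le r}|Z(u)|$.

**Lemma 4.** *Suppose that $\log(1/h)\asymp\log n$ and $\Delta:=(\log n/(nh^b))^{1/2}\to0$. The following hold uniformly over invariant densities $f\le B$.*

1. *We have $\|Z\|\lesssim\Delta$ with probability at least $1-n^{-2}$, and $\|Z\|\lesssim n$ always.*
2. *If $b=b_*$ and $\Lambda=0$, then $\mathbb E\|Z\|\lesssim(nh^b)^{-1/2}$.*
3. *If $b=b_*$, $\Lambda>0$, and $J\ge v(z)/(1+\varepsilon)$ on $\mathsf B(2r)$, then $\|Z\|\le(1+o(1))t_0$ with probability tending to one, where*
$$t_0=(1+\varepsilon)\|K\|_2\sqrt{\frac{2B\Lambda\log(1/h)}{nh^b}}.$$

*Proof.* **Step 1: variance.** Let $\pi(u)$ be the Haar measure of $\{\tau\in H:|\tau u-u|\le2Rh\}$, and let $J_0=\inf_{\mathsf B(2r)}J$. The kernels centered at $\tau u$ and $\tau'u$ have disjoint supports unless $|\tau u-\tau'u|\le2Rh$. Expanding the square and applying Cauchy–Schwarz gives the first of the following bounds, and the same support condition gives the second:
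$$\mathbb E\xi_u^2\le\frac{B\|K\|_2^2\,\pi(u)}{J_0h^b},\qquad|\xi_u|\lesssim\frac{\pi(u)}{h^b}.\tag{7}$$
Bernstein's inequality yields
$$\mathbb P(|Z(u)|>t)\le2\exp\Big(-\frac{nh^bt^2}{\pi(u)\,(2B\|K\|_2^2/J_0+Ct)}\Big).\tag{8}$$
The same estimates, with other constants, hold for $h\nabla_u\xi_u$ and $h\nabla Z$. Both $Z$ and $\nabla Z$ have Lipschitz constants polynomial in $n$. A union bound over a grid of polynomial size therefore gives
$$\|Z\|+h\|\nabla Z\|\lesssim\Delta\quad\text{with probability at least }1-n^{-2}.\tag{9}$$
Since $h^{-b}\le n$ for large $n$, part 1 follows.

**Step 2: two geometric bounds.** Assume from now on that $b=b_*$. Let $H^0$ be the identity component of $H$, let $E=N^{H^0}$, and let $\Gamma=H/H^0$. The finite group $\Gamma$ acts on $E$. We claim that
$$\pi(u)\le\frac{6Rh}{\operatorname{dist}(u,E)},\tag{10}$$
$$\dim E^{\Gamma'}\le\Lambda\,v(z)\,[\Gamma:\Gamma']\quad\text{for every subgroup }\Gamma'\subseteq\Gamma.\tag{11}$$

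For (10), write $u=e+\rho\theta$ with $e\in E$ and $\theta\perp E$ a unit vector. Put $t=2Rh/\rho$. Then $\pi(u)$ is at most the Haar measure of $\{\tau:|\tau\theta-\theta|\le t\}$. The orbit $H^0\theta$ is connected and has barycenter zero, so it contains points at every distance in $[0,1]$ from $\theta$. Points at distances $0,3t,6t,\dots$ are the centers of at least $1/(3t)$ disjoint closed balls of radius $t$. These balls have equal mass under the invariant measure on $H\theta$, so $\pi(u)\le3t$.

For (11), choose $e\in E^{\Gamma'}$ outside finitely many proper subspaces, so that its stabilizer $\Gamma''\supseteq\Gamma'$ fixes $E^{\Gamma'}$ pointwise. By (S2), the points $x_t=\exp_z(te)$ have $b(x_t)=b_*$ and $a(x_t)=\dim E^{\Gamma'}$ for small $t>0$. Also, $v(x_t)\to[\Gamma:\Gamma'']v(z)$ as $t\to0$. Now use $a(x_t)\le\Lambda v(x_t)$.

**Step 3: the case $\Lambda=0$.** By (11), $E=\{0\}$, so $\pi(u)\lesssim\min(1,h/|u|)$. Take $q=2b+1$. Rosenthal's inequality and (7) give
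$$\mathbb E\big(|Z(u)|^q+|h\nabla Z(u)|^q\big)\lesssim\big(\pi(u)/(nh^b)\big)^{q/2}.$$
By Morrey's inequality on balls of radius $h$,
$$\mathbb E\|Z\|^q\lesssim(nh^b)^{-q/2}\,h^{-b}\int_{\mathsf B(r)}\min(1,h/|u|)^{q/2}du\lesssim(nh^b)^{-q/2}.$$
This proves part 2.

**Step 4: the case $\Lambda>0$.** Since $t_0\to0$, inequality (8) gives, for large $n$,
$$\mathbb P(|Z(u)|>t_0)\le2h^{(1+\varepsilon/2)\Lambda v(z)/\pi(u)}.\tag{12}$$
Fix $\eta\in(0,1)$ with $2b\eta<\varepsilon\Lambda v(z)/2$. We divide the ball into finitely many regions and take an $h^{1+\eta}$-net inside each.

The first region is $\operatorname{dist}(u,E)\ge h^{1-\eta}$. There $\pi(u)\lesssim h^\eta$ by (10), so (12) decays faster than every power of $h$. The union bound over its net tends to zero.

For any other $u$, let $e$ be its projection to $E$. Let $\Gamma(u)$ be the subgroup generated by the elements of $\Gamma$ that move $e$ by at most $2Rh$. Then
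$$\pi(u)\le1/[\Gamma:\Gamma(u)].$$
Each element of $\Gamma(u)$ is a product of at most $|\Gamma|$ generators, so it moves $e$ by at most $2R|\Gamma|h$. Averaging $e$ over $\Gamma(u)$ shows that $u$ lies within $O(h^{1-\eta})$ of $E^{\Gamma(u)}$.

Consequently, the region $\{\Gamma(u)=\Gamma'\}$ has a net of size $O(h^{-\dim E^{\Gamma'}-2b\eta})$. By (11) and (12), the union bound over this net is
$$O\big(h^{\varepsilon\Lambda v(z)/2-2b\eta}\big)\to0.$$
Finally, on the event (9), passing from the nets to the whole ball costs $O(h^\eta\Delta)=o(t_0)$. This proves part 3. ∎

### B.2 The Upper Bound

Fix $\varepsilon>0$. Cover $\mathcal M$ by finitely many tubes $T(z,r)$, with $r=r(z)$ so small that Lemma 1 applies and $|v(z)/J-1|\le\varepsilon$ on $\mathsf B(2r)$. At each point of $\mathcal M$, use the slice estimator of the first tube containing it. In each slice, take $K$ from Lemma 3 in dimension $b(z)$. By (6), the bias is at most $(1+\varepsilon)\beta_KLh^s$.

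In tubes with $b<b_*$, take $h=(\log n/n)^{1/(2s+b)}$. By Lemma 4(1), the expected error is $O(h^s)$, which is of smaller order than the claimed risk.

If $\Lambda=0$, take $h=n^{-1/(2s+b_*)}$ in the remaining tubes and apply Lemma 4(2). If $\Lambda>0$, take
$$h=\Big(\frac{2B\Lambda\log n}{(2s+b_*)L^2n}\Big)^{1/(2s+b_*)}.\tag{13}$$
Then $t_0\sim(1+\varepsilon)\|K\|_2Lh^s$. With probability tending to one, the total error is at most
$$(1+\varepsilon+o(1))(\beta_K+\|K\|_2)Lh^s\le(1+\varepsilon+o(1))(A_{s,b_*}+\varepsilon)Lh^s.$$
By Lemma 4(1), the complementary event contributes $o(h^s)$ to the expectation. Letting $\varepsilon\to0$ proves the upper bound, because $A_{s,b_*}Lh^s$ is the expression in the theorem.

### B.3 The Lower Bound

Suppose first that $\Lambda>0$. Put $b=b_*$, keep $h$ from (13), and fix a small $\varepsilon>0$. Choose $z$ with $b(z)=b$ and $a/v\ge(1-\varepsilon)\Lambda$, where $a=a(z)$ and $v=v(z)$. Choose $B'>1$ with $(1-\varepsilon)B\le B'<B$.

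**The base density.** By (1), there is a small $h_1$ with $BV(x,h_1)\le1/4$ for all $x$. Set $L_0=B\sup_x[\chi_{x,h_1}]_s$. For a suitable $t\in[3/4,1]$, the function $f_0=t+(B'-t)\chi_{z,h_1}$ is a density, and $[f_0]_s\le L_0<L$. Take $r$ as in B.2, and so small that $f_0=B'$ on $T(z,2r)$.

**The hypotheses.** Take $\Phi$ from Lemma 3, and enlarge $R$ so that $R^\gamma\ge2\|\nabla^k\Phi\|_\infty$. Choose $m\asymp h^{-a}$ points $u_j\in N^H\cap\mathsf B(r/2)$ that are $3Rh$-separated. The functions
$$\psi_j(u)=\frac{v}{J(u)}\,\Phi\Big(\frac{u-u_j}{h}\Big)\tag{14}$$
are $H$-invariant. By (S1), they define invariant functions on $\mathcal M$ with
$$\int\psi_j\,dx=0,\qquad\int\psi_j^2\,dx\le(1+\varepsilon)vh^b.$$
They are supported in the disjoint cells $C_j=G\exp_z(u_j+\mathsf B(Rh))$. Define
$$\varphi_j=(1-5\varepsilon)Lh^s\psi_j,\qquad f_\omega=f_0+\sum_j\omega_j\varphi_j,\qquad\omega\in\{\pm1\}^m.$$

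By the choice of $R$, the function $h^s\sum_j\omega_j\Phi((u-u_j)/h)$ has seminorm at most one. Its $C^k$ norm is $O(h^\gamma)$. The product rule and Lemma 1(2) give
$$\Big[\sum_j\omega_j\varphi_j\Big]_s\le(1+\varepsilon)^2(1-5\varepsilon)L+o(1)<L.$$
For pairs of points in $T(z,2r)$, the function $f_0$ contributes nothing to the Hölder quotient. For all other pairs, the perturbation contributes $o(1)$. Hence $f_\omega\in\mathcal F_G$ for large $n$.

**Testing.** Give $\omega$ the uniform prior. The cell probabilities $p_j=B'\operatorname{vol}(C_j)$ do not depend on $\omega$, and $np_j\asymp nh^b\to\infty$. Let $n_j$ be the number of samples in $C_j$, and call the cell *good* if $n_j\le(1+\varepsilon)np_j$. By the inequalities of Chebyshev and Markov, at least $m/2$ cells are good with probability tending to one.

Condition on which cell, if any, contains each sample. The $m$ sign problems are then independent. Let $Q_j$ be the uniform law on $C_j$. Samples in that cell have density $1+\omega_jY$ with respect to $Q_j$, where $Y=\varphi_j/B'$ has $Q_j$-mean zero and $\|Y\|_\infty\to0$. We have $\log m\sim a\log n/(2s+b)$. For a good cell and large $n$, (13) therefore gives
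$$s_j:=n_j\mathbb E_{Q_j}Y^2\le\frac{(1+\varepsilon)n}{B'}\int\varphi_j^2\le\frac{(1-5\varepsilon)^2(1+\varepsilon)^2}{(1-\varepsilon)^2}\cdot\frac{2a\log n}{2s+b}\le2(1-2\varepsilon)\log m.$$
Use $\log(1\pm Y)\ge\pm Y-(\frac12+o(1))Y^2$ and Jensen's inequality. The Bayes error for $\omega_j$ is
$$\tfrac12\mathbb E_{Q_j}\min_\pm\prod_{i\le n_j}(1\pm Y_i)\ge\tfrac12\exp\big(-\sqrt{s_j}-(\tfrac12+o(1))s_j\big)\ge m^{-(1-\varepsilon)}.$$
Any procedure thus recovers all signs with probability at most $\exp(-m^\varepsilon/2)+o(1)$, which tends to zero.

Distinct hypotheses are at least $2\delta$ apart in $L^\infty$, where
$$\delta=(1-\varepsilon)(1-5\varepsilon)(A_{s,b}-\varepsilon)Lh^s.$$
An estimate within $\delta$ of $f_\omega$ identifies $\omega$, so $R_n\ge(1-o(1))\delta$. Letting $\varepsilon\to0$ proves the lower bound.

If $\Lambda=0$, take $z$ with $b(z)=b_*$ and one bump (14), with $u_1=0$ and $h=n^{-1/(2s+b_*)}$. For small $\eta>0$, the densities $1\pm\eta h^s\psi_1$ belong to $\mathcal F_G$. Their $\chi^2$ divergence is $O(\eta^2/n)$, and their $L^\infty$ distance is $\asymp\eta h^s$. Le Cam's lemma completes the proof. ∎

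## Appendix C. Proof of Theorem 2

Let $h_n(x)$ be the function of Lemma 2 with $t=n$ and $\beta=2s$. It tends to zero uniformly, and
$$(nV(x,h_n(x)))^{-1/2}\asymp h_n(x)^s.\tag{15}$$
By (2) with $\sigma=(s+\alpha)p$, it suffices to prove
$$R_n(\mathcal F_G,\ell)\asymp\|h_n^{s+\alpha}\|_p.\tag{16}$$

Let $p'$ be the conjugate exponent of $p$. For a linear functional $\mathcal L$, put
$$\|\mathcal L\|_{-1,p}=\sup\Big\{\mathcal L(g):g\in C^\infty(\mathcal M),\ \int g=0,\ \|\nabla g\|_{p'}\le1\Big\}.$$
We use the following known comparison.

**Lemma 5.** *For densities $f_0,f_1$ with values in $[\frac12,B]$, we have $W_p(f_0,f_1)\asymp\|f_1-f_0\|_{-1,p}$.*

*Proof.* For $p=1$ this is Kantorovich duality. For $p>1$, the Hahn–Banach theorem gives a vector field $\mathbf E$ with $f_1-f_0=-\operatorname{div}\mathbf E$ and $\|\mathbf E\|_p=\|f_1-f_0\|_{-1,p}$. The path $f_t=(1-t)f_0+tf_1$ solves the continuity equation with velocity $\mathbf E/f_t$. The $W_p$-length of such a path is at most $\int_0^1\|\mathbf E/f_t\|_{L^p(f_t)}dt$ (Ambrosio et al., 2008, Theorem 8.3.1, applied in an isometric embedding). Hence $W_p\lesssim\|\mathbf E\|_p$.

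Conversely, let $g^*$ be the Hardy–Littlewood maximal function of $|\nabla g|$. Then $|g(x)-g(y)|\lesssim\operatorname{dist}(x,y)(g^*(x)+g^*(y))$ (Hajłasz and Koskela, 2000). Integrate against an optimal coupling, and apply Hölder's inequality and the maximal theorem. Since $f_0,f_1\le B$, we obtain $\int g(f_1-f_0)\lesssim W_p(f_0,f_1)\|\nabla g\|_{p'}$. ∎

### C.1 The Upper Bound

Suppose a scalar or vector kernel satisfies $|\mathsf k(x,y)|\lesssim h^{-D}\mathbf 1\{\operatorname{dist}(x,y)<h\}$. Put $\bar{\mathsf k}(x,y)=\int_G\mathsf k(x,gy)\,dg$. Then $n^{-1}\sum_i\bar{\mathsf k}(x,X_i)$ is an unbiased estimator of $\int\mathsf k(x,y)f(y)\,dy$.

For $y,y'\in T(x,h)$, the orbits of $y$ and $y'$ are within $2h$ of each other, so
$$\operatorname{Haar}\{g:\operatorname{dist}(gy,x)<h\}\le\operatorname{Haar}\{g:\operatorname{dist}(gy',x)<3h\}.$$
Integrating over $y'\in T(x,h)$ bounds the left side by $Ch^D/V(x,h)$. Thus $|\bar{\mathsf k}(x,\cdot)|\lesssim\mathbf 1_{T(x,h)}/V(x,h)$. For $h\ge h_n(x)$, we have $nV(x,h)\gtrsim1$, and Rosenthal's inequality gives
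$$\Big(\mathbb E\Big|\frac1n\sum_i\bar{\mathsf k}(x,X_i)-\int\mathsf k(x,y)f(y)\,dy\Big|^p\Big)^{1/p}\lesssim(nV(x,h))^{-1/2}.\tag{17}$$

Choose a smooth radial $K$ supported in the unit ball of $\mathbb R^D$, with integral one and vanishing moments of orders $1,\dots,k+1$. Fix $h_0\le1$ below the injectivity radius. For $h\le h_0$, set
$$P_hf(x)=\int_{T_x\mathcal M}K(w)f(\exp_xhw)\,dw,\qquad Q_hf(x)=\int_{T_x\mathcal M}wK(w)f(\exp_xhw)\,dw.$$
Taylor expansion along geodesics gives $|P_hf-f|+|Q_hf|\lesssim h^s$. Both operators have kernels of the form above; call their unbiased estimators $\hat P_h$ and $\hat Q_h$.

For $L^p$, take $\hat f(x)=\hat P_{h_n(x)}(x)$. By (15) and (17), $\mathbb E|\hat f(x)-f(x)|^p\lesssim h_n(x)^{sp}$. Integration proves the upper bound in (16).

For $W_p$, consider the map on $T\mathcal M$ that follows the geodesic flow for time $h$ and then reverses the velocity. It is an involution that preserves $|w|$ and the Liouville measure $dx\,dw$. Hence
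$$\int gP_hf=\iint K(w)f(x)g(\exp_xhw)\,dw\,dx.$$
Differentiating in $h$ and applying the involution again gives $\frac{d}{dh}\int gP_hf=-\int\langle\nabla g,Q_hf\rangle$. Therefore
$$\int gf=\int gP_{h_0}f+\int\Big\langle\nabla g(x),\int_0^{h_0}Q_hf(x)\,dh\Big\rangle dx.$$

Define $\hat{\mathcal L}(g)$ by replacing $P_{h_0}f$ with $\hat P_{h_0}$, and the inner integral with $\int_{h_n(x)}^{h_0}\hat Q_h(x)\,dh$. By Minkowski's inequality, (17), (1), and (15), the error of this vector field at $x$ has $L^p(\mathbb P)$ norm at most a constant times
$$h_n^{s+1}+\int_{h_n}^{h_0}(nV(x,h))^{-1/2}dh\lesssim h_n^{s+1}\Big(1+\int_1^\infty t^{-d/2}dt\Big)\lesssim h_n^{s+1}.$$
Here $h_n=h_n(x)$, and the last step uses $d\ge3$. The error of $\hat P_{h_0}$ is $O(n^{-1/2})$. This is negligible, since $h_n(x)\gtrsim n^{-1/(2s+d)}$ by (1). The inequalities of Hölder and Poincaré now give
$$\mathbb E\|\hat{\mathcal L}-f\|_{-1,p}\lesssim\|h_n^{s+1}\|_p.$$
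Choose $\hat f$ from a countable uniformly dense subset of $\mathcal F_G$ so as to minimize $\|\hat{\mathcal L}-\hat f\|_{-1,p}$ up to $1/n$. The triangle inequality and Lemma 5 prove the upper bound.

### C.2 The Lower Bound

Apply the Vitali covering argument in $\mathcal M/G$. It gives finitely many disjoint tubes $T(x_i,r_i)$, with $r_i=h_n(x_i)$, such that every $x$ lies in some $T(x_i,3r_i)$ with $h_n(x)\le2r_i$. Put $V_i=V(x_i,r_i)$ and $w_i=r_i^{(s+\alpha)p}V_i$. By (1),
$$w:=\sum_iw_i\gtrsim\int h_n^{(s+\alpha)p}.\tag{18}$$

Let $\psi_i=\chi_{x_i,\lambda r_i}-\theta_i\chi_{x_i,r_i}$, with $\theta_i$ chosen so that $\int\psi_i=0$. By (1), a small fixed $\lambda$ ensures that $\theta_i\le1/2$. Then $\psi_i\ge1/2$ on $T(x_i,\lambda r_i/3)$, so $\int\psi_i^2\asymp\int|\psi_i|^p\asymp V_i$. Define
$$f_\omega=1+\eta\sum_i\omega_ir_i^s\psi_i,\qquad\omega_i\in\{\pm1\}.$$
By (5), $[r_i^s\psi_i]_s\lesssim1$. Any pair of points meets at most two supports, so $f_\omega\in\mathcal F_G$ for a small fixed $\eta>0$.

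We claim that, with $I=\{i:\omega_i\ne\omega_i'\}$,
$$\ell(f_\omega,f_{\omega'})\gtrsim\Big(\sum_{i\in I}w_i\Big)^{1/p}.\tag{19}$$
For $L^p$ this follows from the disjoint supports. For $W_p$, use the test function $g=\sum_{i\in I}\omega_ir_i^{(s+1)p-s}\psi_i$. It satisfies
$$\int g(f_\omega-f_{\omega'})\gtrsim\sum_{i\in I}w_i,\qquad\|\nabla g\|_{p'}\lesssim\Big(\sum_{i\in I}w_i\Big)^{1/p'},$$
so (19) follows from Lemma 5.

We finish with Assouad's argument. Replacing an estimator by a nearest $f_{\hat\omega}$ at most doubles its loss. By (15), flipping the $i$th sign has $\chi^2$ divergence $O(\eta^2r_i^{2s}V_i)=O(\eta^2/n)$. For small $\eta$ and the uniform prior, each sign is therefore wrong with probability at least $1/4$. Since $y^{1/p}\ge yw^{1/p-1}$ for $0\le y\le w$, inequality (19) gives
$$R_n\gtrsim w^{1/p-1}\sum_iw_i\,\mathbb P(\hat\omega_i\ne\omega_i)\gtrsim w^{1/p}.$$
Together with (18), this proves (16). ∎

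## Appendix D. Proof of Theorem 3

**The case $s\le b_*/2$.** Choose $z$ with $b(z)=b_*$. Let $\zeta\ge0$ be a smooth radial cutoff supported in $\mathsf B(r)$ and equal to one near zero. The function $F(u)=\sum_{j\ge1}j^{-1}\zeta(2^ju)$ is nonnegative and essentially unbounded. It belongs to $\mathcal H^{b_*/2}(\mathbb R^{b_*})$, because the Fourier transform bounds the inner product of the $j$th and $j'$th dilates by $C2^{-b_*|j-j'|}$.

Let $g$ be the invariant function corresponding to $F$. By Lemma 1, $f=1+\eta(g-\int g)$ is a positive, unbounded member of $\mathcal S_G$ for small $\eta$. The sample laws under $f$ and under $1$ are mutually absolutely continuous. Every estimate is at infinite $L^\infty$ distance from at least one of these two densities. Hence the minimax risk is infinite.

**The upper bound for $s>b_*/2$.** Cover $\mathcal M$ by finitely many slice tubes. By Lemma 1(3) and the Sobolev embedding in dimension $b\le b_*$, the class $\mathcal S_G$ is uniformly bounded. Lemma 4 therefore applies.

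In each slice, use a radial kernel of integral one whose moments of orders $1,\dots,\lceil s\rceil$ vanish. Let $\widetilde F$ be the Fourier transform of the extension in Lemma 1(3). By (6) and Cauchy–Schwarz, the bias is at most
$$C\int\min(1,|h\xi|^{\lceil s\rceil})\,|\widetilde F(\xi)|\,d\xi\lesssim h^{s-b/2}.$$
In slices with $b=b_*$, take $h=(l_n/n)^{1/(2s)}$. Parts 1 and 2 of Lemma 4 bound the expected stochastic error by $C(l_n/(nh^{b_*}))^{1/2}=Ch^{s-b_*/2}$. In the other slices, take $h=(\log n/n)^{1/(2s)}$. The error there is $O((\log n/n)^{1/2-b/(4s)})$, which is of smaller order.

**The lower bound for $s>b_*/2$.** Put $h=(l_n/n)^{1/(2s)}$. Use the bumps (14) at a point $z$ with $b(z)=b_*$, chosen with $a(z)\ge1$ if $\Lambda>0$. There are $m\asymp h^{-a(z)}$ of them. Set
$$f_0=1,\qquad f_j=1+\eta h^{s-b_*/2}\psi_j\quad(1\le j\le m).$$
By scaling and Lemma 1(2), these densities belong to $\mathcal S_G$ for small $\eta$. They are pairwise separated by $\gtrsim\eta h^{s-b_*/2}$ in $L^\infty$. Moreover,
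$$\operatorname{KL}(f_j^{\otimes n}\,\|\,f_0^{\otimes n})\le n\int(f_j-1)^2\lesssim\eta^2nh^{2s}=\eta^2l_n.$$
If $\Lambda>0$, then $\log m\asymp\log n=l_n$, and Fano's lemma applies for small $\eta$. If $\Lambda=0$, then $l_n=1$, and Le Cam's lemma applies to $f_0$ and $f_1$. In both cases $R_n\gtrsim h^{s-b_*/2}$, which is the claimed rate. ∎
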